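\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\bZ{\mathbf Z}
\def\bW{\mathbf W}
\def\bV{\overline{\mathbf V}}
\def\bv{\mathbf v}
\def\bu{\mathbf u}
\def\balpha{\boldsymbol\alpha}
\def\bbeta{\boldsymbol\beta}
\def\bth{\boldsymbol\theta}
\def\bxi{\boldsymbol\xi}
\def\bzero{\mathbf 0}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cM{\mathcal M_{-\mathcal C}}
\def\hM{\widehat{\mathcal M}_{-\mathcal C}}
\def\tZ{\widetilde Z}
\def\E{\mathrm E}
\def\Pb{\mathrm P}
\def\T{\mathrm T}
\def\md{\,\mathrm d}

\title{Sure Screening for Cox Conditional Screening:\\ A Correction and an Elementary Proof}
\author{Claude}
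\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survival studies often measure far more biomarkers than patients, and a screening step is useful only if it keeps the biomarkers that matter. Hong, Kang and Li proposed Cox conditional screening for this purpose. Their main theorem consists of an exponential bound on the screening statistics and the sure screening property. We show that the theorem is false as stated, so it cannot be proved at full strength: in a Cox model with three covariates that meets all of its conditions, an active covariate is discarded with probability tending to one. We then give a short proof of a corrected theorem. The exponential bound holds under the original conditions, at every sample size and every deviation level. Sure screening holds at the claimed rate once a sign property, which the original proof asserts, is made an assumption. We verify that property for two classes of covariate distributions. The proof rests on Hoeffding's inequality and needs no asymptotic expansion, martingale theory or empirical process theory.
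\end{abstract}

\section{Introduction}

Genomic studies of patient survival record thousands of candidate biomarkers on a few hundred subjects. Since the work of \citet{FanLv}, it has been common to discard most of them by a fast screening step before fitting a joint model. The guarantee that justifies this step is the sure screening property, namely that all active variables are kept with probability tending to one.

Several such procedures are available for censored outcomes. \citet{ZhaoLi} screened by marginal Cox regressions, and \citet{GS} by a score-type statistic. Marginal methods can miss variables that matter only jointly with others, which led \citet{Barut} to adjust for variables known in advance, in generalized linear models. \citet{HKL}, hereafter HKL, brought this idea to the Cox model under the name Cox conditional screening (CoxCS). Their Theorem~3 states an exponential error bound for the screening statistics and deduces sure screening. All our references to HKL concern the 2016 arXiv version; we have not compared it with the journal text.

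Our aim is a simpler proof of that theorem, but the statement must first be corrected. Its first part has a slack term with the wrong sign, which is easily removed. Its second part has a substantive error. The conditions require an active covariate to be correlated with the event indicator, and this does not prevent its working Cox coefficient from being zero. We give two counterexamples, and we recover the conclusion under one further condition.

The corrected theorem is proved in two short steps. At the population level, we apply the estimating equation to the residual of the candidate covariate and use a Lipschitz bound for the exponential function. The use of this residual, and of opposite signs, is due to HKL, who built on \citet{ZhaoLi} and \citet{Barut}. We dispense with their uniqueness lemma, their identifiability theorem and their differentiation of the estimating function. In the marginal setting, \citet{GS} had already observed that the correlation between a covariate and the event probability should keep its sign over time. For related sign conditions, see also \citet{HZL}.

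At the sample level, the difficulty is that the score of a misspecified Cox model is neither a sum of independent terms nor a martingale. HKL use the expansion of \citet{LinWei} with an $o_p(1)$ remainder, which is too coarse for a threshold that tends to zero. The closest finite-sample argument we know is that of \citet{KongNan}, from whom we take the idea of replacing risk-set averages by their expectations. They control the replacement error uniformly in time, by bracketing numbers and an empirical process inequality, and they bound the random denominator separately. We need neither step. An exact identity leaves only a deterministic denominator, and conditioning on one subject at a time reduces the rest to Hoeffding's inequality.

Section~2 describes the model and the procedure. Section~3 states the conditions and the corrected results. Section~4 gives the counterexamples, and Section~5 is a brief discussion. Proofs are in the Appendix, where Sections~\ref{pf:pop}--\ref{pf:main} contain the whole proof of the corrected theorem.

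\section{Model}

\subsection{The Cox Proportional Hazards Model}

Let $\bZ=(Z_1,\ldots,Z_p)^\T$ be the covariates, and let the survival time $T$ have hazard
\begin{equation}\label{eq:cox}
\lambda(t;\bZ)=\lambda_0(t)\exp(\balpha^\T\bZ),\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\md s .
\end{equation}
As in the proofs of HKL, the censoring time $C$ is independent of $(T,\bZ)$. Put $X=\min(T,C)$, $\delta=I[T\le C]$ and $Y(t)=I[X\ge t]$, and suppose that $X\le\tau$. The data are $n$ independent copies $(X_i,\delta_i,\bZ_i)$ of $(X,\delta,\bZ)$. Their distribution may change with $n$, but constants do not depend on $n$, $p$ or the covariate index.

\subsection{Cox Conditional Screening}

A set $\cC$ of $q$ covariates is chosen in advance, with $q$ fixed in all limits. For $j\notin\cC$, CoxCS fits a working Cox model to $\bW_j=(\bZ_\cC^\T,Z_j)^\T$. For $\bth\in\mathbb R^{q+1}$, $k\in\cC\cup\{j\}$ and $m=0,1$, let
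\begin{align*}
R^{(m)}_{j,k}(\bth,t)&=\frac1n\sum_{l=1}^n Z_{l,k}^m\,Y_l(t)\exp(\bth^\T\bW_{l,j}),\\
\overline V_{j,k}(\bth)&=\frac1n\sum_{i=1}^n\delta_i\left\{Z_{i,k}-\frac{R^{(1)}_{j,k}(\bth,X_i)}{R^{(0)}_{j,k}(\bth,X_i)}\right\}.
\end{align*}
The estimator $\widehat\bth_j=(\widehat\bbeta_{\cC,j}^\T,\widehat\beta_j)^\T$ is the root of the normalized score $\bV_j=(\overline V_{j,k})_k$. It may be defined arbitrarily when there is no unique root. At threshold $\gamma>0$, the procedure keeps
\[
\hM=\{j\notin\cC:|\widehat\beta_j|\ge\gamma\}.
\]

\section{Theoretical Results}

\subsection{Definitions and Basic Properties}

\begin{definition}
The active set is $\cM=\{j\notin\cC:\alpha_j\ne0\}$, and $w\ge1$ is its size.
\end{definition}

\begin{definition}
Let $r^{(m)}_{j,k}(\bth,t)=\E[R^{(m)}_{j,k}(\bth,t)]$. The population coefficient $\bth_j=(\bbeta_{\cC,j}^\T,\beta_j)^\T$ is the root of $\bv_j=(v_{j,k})_k$, where
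\[
v_{j,k}(\bth)=\E\left[\delta\left\{Z_k-\frac{r^{(1)}_{j,k}(\bth,X)}{r^{(0)}_{j,k}(\bth,X)}\right\}\right].
\]
\end{definition}

\begin{definition}
Let $\tZ_j$ be the residual of $Z_j$ after its least squares projection on the affine functions of $\bZ_\cC$, and let $D_j=\E[\tZ_j\delta]$.
\end{definition}

HKL measure the signal by $\E[\mathrm{Cov}^*(Z_j,\Pb[\delta=1\mid\bZ]\mid\bZ_\cC)]$, which is the expected product of the residuals of $Z_j$ and of $\Pb[\delta=1\mid\bZ]$. Since $\tZ_j$ is orthogonal to the affine functions of $\bZ_\cC$, this quantity equals $\E[\tZ_j\Pb(\delta=1\mid\bZ)]=D_j$.

\subsection{Regularity Conditions}

Conditions 1--4 are those of HKL, with their numbering.

\begin{condition}
For $j\notin\cC$ there are neighborhoods $\mathcal B_j$ of $\bth_j$ such that, on $\mathcal B_j\times[0,\tau]$,
\begin{enumerate}
\item $R^{(m)}_{j,k}-r^{(m)}_{j,k}\to0$ uniformly, in probability, for $m=0,1$;
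\item $r^{(0)}_{j,k}\ge L$ for a constant $L>0$.
\end{enumerate}
\end{condition}

\begin{condition}
The covariates have the following properties.
\begin{enumerate}
\item $\E[Z_j]=0$ and $|Z_j|\le K_0$ for all $j$, where $K_0$ is a constant.
\item They do not vary with time.
\item Given $\bZ_\cC$, those in $\cM$ are independent of those outside $\cM$.
\item $\min_{j\in\cM}|D_j|\ge c_1n^{-\kappa}$ for constants $c_1>0$ and $\kappa<1/2$.
\end{enumerate}
\end{condition}

\begin{condition}
For a constant $K_1$, $\|\balpha\|_1<K_1$ and $\|\bth_j\|_1<K_1$ for all $j\notin\cC$.
\end{condition}

\begin{condition}
For a constant $M>0$, let $\cE_n$ be the event that, for every $j\in\cM$, $\bV_j$ has a unique root and
\begin{equation}\label{eq:inv}
M\|\widehat\bth_j-\bth_j\|_2\le\|\bV_j(\widehat\bth_j)-\bV_j(\bth_j)\|_2 .
\end{equation}
Then $\eta_n=1-\Pb[\cE_n]$ tends to zero.
\end{condition}

\begin{remark}
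HKL print a one-sided bound in Condition 2.1 but use the two-sided one. They state \eqref{eq:inv} for all $j\notin\cC$, which is more than we need, and without an exceptional event. Such an event must be allowed. With positive probability, subject 1 has the only observed failure and the strictly largest value of $Z_j$, while everyone else is followed to $\tau$. Then $\overline V_{j,j}>0$ everywhere and there is no root.
\end{remark}

The next condition is the one we add.

\begin{condition}
For all $j\in\cM$ and $t\in[0,\tau]$,
\[
D_j\;\E[\tZ_j\,Y(t)\exp(\bbeta_{\cC,j}^\T\bZ_\cC)]\le0 .
\]
\end{condition}

In words, if the residual tends to be large among those who fail, then it does not tend to be large in the weighted risk set at any time. HKL assert this in the proof of their Theorem~1, on the ground that survival is monotone in $Z_j$. However, monotonicity with the other covariates held fixed does not determine the sign of a covariance when they move with $Z_j$.

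The following two propositions give sufficient conditions for Conditions 5 and 4. Neither is used in the proof of the corrected theorem. The first relies on a linearity condition in the spirit of \citet{LiDuan} and \citet{GS}.

\begin{proposition}\label{prop:sign}
Assume Condition 2.1. Condition 5 holds if, for each $j\in\cM$, one can write $\balpha^\T\bZ=\rho_j\tZ_j+U_j$ with $\rho_j\in\mathbb R$ and $\E[\tZ_j\mid\bZ_\cC,U_j]=0$. This is possible in each of the following cases.
\begin{enumerate}
\item $\bZ$ is elliptically symmetric, with any correlation structure.
\item The $Z_j$, $j\in\cM$, are independent given $\bZ_\cC$, and their conditional means are linear in $\bZ_\cC$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:inv}
Assume Conditions 1.2, 2.1 and 3, and let $\bW_j^+=(1,\bW_j^\T)^\T$. Suppose that $\E[\delta]$ and the eigenvalues of $\E[Y(\tau)\bW_j^+\bW_j^{+\T}]$, $j\in\cM$, are at least a constant $d>0$. Then $\eta_n\le c'we^{-cn}$ for suitable positive constants $M$, $c$ and $c'$.
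\end{proposition}

From now on, $B=\exp(K_0K_1)$ and $K_2=18K_0B/L$.

\subsection{Properties on the Population Level}

\begin{theorem}\label{thm:pop}
Under Conditions 1.2, 2.1, 3 and 5, $|\beta_j|\ge L|D_j|/(BK_0^2)$ for every $j\in\cM$. If Condition 2.4 also holds, then, with $c_2=c_1L/(BK_0^2)$,
\begin{equation}\label{eq:min}
\min_{j\in\cM}|\beta_j|\ge c_2n^{-\kappa}.
\end{equation}
\end{theorem}

\subsection{Properties on the Sample Level}

\begin{lemma}\label{lem:score}
Under Conditions 1.2, 2.1 and 3, for all $j\notin\cC$, $k\in\cC\cup\{j\}$, $n\ge1$ and $y>0$,
\[
\Pb\big[|\overline V_{j,k}(\bth_j)|>y\big]\le2\exp(-ny^2/K_2^2).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume Conditions 1.2, 2.1, 3 and 4, and let $c_0=M^2/\{(q+1)K_2^2\}$. The following bounds hold for every $n$.
\begin{enumerate}
\item For every $x>0$,
\[
\Pb\Big[\max_{j\in\cM}|\widehat\beta_j-\beta_j|>x\Big]\le2w(q+1)\exp(-c_0nx^2)+\eta_n .
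\]
\item Suppose that \eqref{eq:min} holds for some constants $c_2>0$ and $\kappa<1/2$, as it does under Conditions 2.4 and 5. Let $c_3=c_0c_2^2/4$, $c_4=c_2/4$ and $\gamma=c_4n^{-\kappa}$. Then
\[
\Pb\Big[\min_{j\in\cM}|\widehat\beta_j|>\gamma\Big]\ge1-2w(q+1)\exp(-c_3n^{1-2\kappa})-\eta_n .
\]
Hence $\Pb[\cM\subseteq\hM]\to1$ whenever $w\exp(-c_3n^{1-2\kappa})\to0$.
\item Conversely, for any threshold $\gamma>2\min_{j\in\cM}|\beta_j|$,
\[
\Pb[\cM\subseteq\hM]\le2(q+1)\exp(-c_0n\gamma^2/4)+\eta_n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
HKL's Theorem 3 claims parts 1 and 2 for large $n$ under Conditions 1--4 alone, with an arbitrary $\epsilon_2>0$ in place of $\eta_n$. Since $\eta_n<\epsilon_2$ eventually, there are three differences.

First, their part 1 takes $x=c_2(n^{-\kappa}-\epsilon_1)/2$ with $\epsilon_1>0$ fixed. This is negative for large $n$, so the probability equals one and the printed bound fails. Our part 1 gives their bound with $\epsilon_1$ deleted, and therefore also with its sign reversed. Second, their passage to the limit uses the growth restriction on $w$ without stating it. Third, they claim that \eqref{eq:min} follows from Condition 2. Section~4 shows that it does not.
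\end{remark}

\begin{remark}
Suppose that the conditions of Theorem~\ref{thm:main} hold and that $\log w=o(n^{1-2\kappa})$. By parts 2 and 3, CoxCS has the sure screening property at some threshold $c_4n^{-\kappa}$ if and only if $\liminf_n n^\kappa\min_{j\in\cM}|\beta_j|>0$. In this range of $w$, the theorem therefore covers every case in which HKL's conclusion is true.
\end{remark}

\section{Counterexamples}

In both examples $\cC=\{1\}$, every covariate has a nonzero true coefficient, and $C\equiv\tau=1$.

\medskip
\noindent\emph{Example} 1. Let $Z_1$, $Z_2$ and $G$ be independent, with $Z_1$ and $Z_2$ uniform on $\{-1,1\}$ and $G$ uniform on $\{1,3\}$. For a number $h\in(1,2)$, set
\[
H=\begin{cases}G,&Z_2=1,\\ h,&Z_2=-1,\end{cases}
\qquad Z_3=\log H-\E[\log H]-Z_1-Z_2 .
\]
Given the covariates, $T$ is exponential with rate $H$. This is model \eqref{eq:cox} with $\balpha=(1,1,1)^\T$ and $\lambda_0=\exp(\E[\log H])$. Nothing depends on $n$.

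\medskip
\noindent\emph{Example} 2. Let $Z_1$ be uniform on $\{-1,0,1\}$ and $Z_2=Z_1^2-2/3$. Take $\lambda_0=\log4$ and $\balpha=(\log2,1/n)^\T$.

\begin{theorem}\label{thm:counter}
For a suitable $h$, Example 1 has $\beta_2=0$. Example 2 has $\beta_2=1/n$. For every $\kappa\in[0,1/2)$, both examples satisfy Conditions 1--4 for all large $n$. In both, for every $c_4>0$, the threshold $\gamma=c_4n^{-\kappa}$ gives
\[
\Pb[\cM\subseteq\hM]\to0 .
\]
\end{theorem}

Example 1 contradicts Theorems 1, 2 and 3 of HKL. It uses the familiar selection effect in a heterogeneous group \citep[see, e.g.,][]{Aalen}. Among subjects with $Z_2=1$, those at high risk fail first, so the hazard of this group starts above $h$ and ends below it. The two periods cancel in the Cox score but not in the event probability. In Example 2, the signal $D_2$ comes from the curvature of the event probability in $Z_1$. As $w=1$ there, requiring the active covariates to be conditionally independent would not by itself repair the theorem.

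\section{Discussion}

The error bound for CoxCS needs little. The proofs of Lemma~\ref{lem:score} and Theorems~\ref{thm:pop} and~\ref{thm:main} use neither Condition 1.1 nor Condition 2.3. They do not use the form of the true hazard or the independence of censoring either, although these enter when Condition 5 is verified through Proposition~\ref{prop:sign}.

The real restriction is at the population level. Correlation with the event indicator gives a large working Cox coefficient when the association keeps its direction throughout follow-up, and it may fail to do so otherwise. We have treated screening by the size of the coefficient, which is the subject of HKL's theorem. Their Wald and likelihood ratio variants, and the number of false selections, are not studied here.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:pop}}\label{pf:pop}

\begin{proof}
The covariates are centered, so $\tZ_j$ is a linear combination of the coordinates of $\bW_j$. The same combination of the equations $\bv_j(\bth_j)=\bzero$ reads
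\begin{equation}\label{eq:proj}
D_j=\E\left[\delta\,\frac{a(X)}{r^{(0)}_{j,j}(\bth_j,X)}\right],
\qquad a(t)=\E[\tZ_jY(t)\exp(\bth_j^\T\bW_j)].
\end{equation}
Let $s$ be the sign of $D_j$. By Condition 5, for $t\in[0,\tau]$,
\[
s\,a(t)\le s\,\E\big[\tZ_jY(t)\{\exp(\bth_j^\T\bW_j)-\exp(\bbeta_{\cC,j}^\T\bZ_\cC)\}\big]\le BK_0|\beta_j|\,\E|\tZ_j| ,
\]
because both exponents are at most $K_0K_1$ and they differ by $\beta_jZ_j$. Also $(\E|\tZ_j|)^2\le\E[\tZ_j^2]\le\E[Z_j^2]\le K_0^2$. Multiplying \eqref{eq:proj} by $s$ and using $r^{(0)}_{j,j}\ge L$ gives $|D_j|\le BK_0^2|\beta_j|/L$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:score}}

We use the standard norm $\|\xi\|_\psi=\inf\{s>0:\E\exp(\xi^2/s^2)\le2\}$ \citep[Section 2.2]{VW}. It is monotone in $|\xi|$, and Markov's inequality gives $\Pb[|\xi|>y]\le2\exp(-y^2/\|\xi\|_\psi^2)$.

Let $\xi=n^{-1}\sum_l(\xi_l-\E\xi_l)$, where the sum is over at most $n$ independent variables with $|\xi_l|\le b$. The inequality of \citet{Hoeffding} states that $\Pb[|\xi|>y]\le2\exp\{-ny^2/(2b^2)\}$. Hence $\E\exp\{n\xi^2/(9b^2)\}\le1+2\int_0^\infty e^{u-9u/2}\md u<2$, so that
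\begin{equation}\label{eq:hoef}
\|\xi\|_\psi\le3b/\sqrt n .
\end{equation}

\begin{proof}
Fix $j$, $k$ and $\bth=\bth_j$, and drop them from the notation. Put $\Delta^{(m)}=R^{(m)}-r^{(m)}$, $\widehat\mu=R^{(1)}/R^{(0)}$ and $\mu=r^{(1)}/r^{(0)}$. At $t=X_i$ the risk set is not empty, and both ratios are weighted means of $Z_k$, so they lie in $[-K_0,K_0]$. The identity
\[
r^{(0)}(\widehat\mu-\mu)=\Delta^{(1)}-\widehat\mu\,\Delta^{(0)}
\]
therefore gives
\begin{equation}\label{eq:split}
|\overline V|\le\Big|\frac1n\sum_{i=1}^n\delta_i\{Z_{i,k}-\mu(X_i)\}\Big|
+\frac1{nL}\sum_{i=1}^n\big\{|\Delta^{(1)}(X_i)|+K_0|\Delta^{(0)}(X_i)|\big\}.
\end{equation}
The summands in the first term are independent and bounded by $2K_0$, and their mean is $v_{j,k}(\bth_j)=0$. By \eqref{eq:hoef}, this term has norm at most $6K_0/\sqrt n$.

Next consider $\Delta^{(m)}(X_i)$. The summands of $R^{(m)}$ are bounded by $b=K_0^mB$. Subject $i$ contributes at most $2b/n$ in absolute value, hence at most $3b/n$ in norm, as $e^{4/9}<2$. Given subject $i$, the time $X_i$ is fixed, and the other subjects contribute a centered sum of independent terms. Thus \eqref{eq:hoef} applies to that sum conditionally, and so unconditionally, by averaging the exponential moment. It follows that $\|\Delta^{(m)}(X_i)\|_\psi\le6K_0^mB/\sqrt n$.

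Now apply the triangle inequality to \eqref{eq:split}, which requires no independence across $i$. Since $L\le r^{(0)}\le B$,
\[
\|\overline V\|_\psi\le\frac{6K_0+12K_0B/L}{\sqrt n}\le\frac{K_2}{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Let $j\in\cM$. On $\cE_n$ we have $M|\widehat\beta_j-\beta_j|\le\sqrt{q+1}\,\max_k|\overline V_{j,k}(\bth_j)|$. By Lemma~\ref{lem:score},
\begin{equation}\label{eq:one}
\Pb\big[\{|\widehat\beta_j-\beta_j|>x\}\cap\cE_n\big]\le2(q+1)\exp(-c_0nx^2).
\end{equation}
Summing over $j$ and adding $\eta_n$ proves part 1. For part 2, take $x=c_2n^{-\kappa}/2$. Outside the event in part 1, \eqref{eq:min} gives $|\widehat\beta_j|\ge c_2n^{-\kappa}/2>\gamma$ for all $j\in\cM$. For part 3, choose $j\in\cM$ with $|\beta_j|<\gamma/2$. It is selected only if $|\widehat\beta_j-\beta_j|>\gamma/2$, so \eqref{eq:one} applies with $x=\gamma/2$.
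\end{proof}

\subsection{Proof of Proposition \ref{prop:sign}}

\begin{proof}
The function $f_t(x)=\exp\{-\Lambda_0(t)e^x\}$ is nonincreasing in $x$. For a bounded $\phi=\phi(\bZ_\cC)\ge0$, put $A(t,\phi)=\E[\tZ_j\phi f_t(\balpha^\T\bZ)]$. By hypothesis,
\[
A(t,\phi)=\E\big[\phi\,\tZ_j\{f_t(U_j+\rho_j\tZ_j)-f_t(U_j)\}\big].
\]
The integrand is nonpositive if $\rho_j\ge0$ and nonnegative if $\rho_j\le0$, whatever $t$ and $\phi$ are. The two factors in Condition 5 are $-\E[A(C,1)]$ and $\Pb[C\ge t]\,A(t,\exp(\bbeta_{\cC,j}^\T\bZ_\cC))$. Their product is therefore nonpositive.

In case 1, $\bZ$ is a linear image of a spherically symmetric vector $\bxi$. Write $\tZ_j=\bu^\T\bxi$, which we may assume is not identically zero, and choose $\rho_j$ so that $U_j$ is uncorrelated with $\tZ_j$. Then $U_j$ and the coordinates of $\bZ_\cC$ are linear forms in $\bxi$ whose coefficient vectors are orthogonal to $\bu$. Reflection in $\bu^\perp$ preserves the law of $\bxi$, fixes $(\bZ_\cC,U_j)$ and changes the sign of $\tZ_j$. The conditional mean is thus zero.

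In case 2, take $\rho_j=\alpha_j$. Then $U_j$ is a function of $\bZ_\cC$ and the other active covariates, so $\E[\tZ_j\mid\bZ_\cC,U_j]=\E[\tZ_j\mid\bZ_\cC]=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inv}}

\begin{proof}
We use the usual localization argument for concave criteria \citep[see][]{HP}. Fix $j\in\cM$ and set
\[
b=K_0\big(K_1+\sqrt{q+1}\big),\qquad M=e^{-2b}d^2/4,\qquad \mathbf G=\frac1n\sum_{l=1}^nY_l(\tau)\bW^+_{l,j}\bW_{l,j}^{+\T}.
\]
Apply Hoeffding's inequality to $n^{-1}\sum_i\delta_i$ and to each entry of $\mathbf G$, and apply Lemma~\ref{lem:score}. Outside an event of probability at most $c'e^{-cn}$,
\[
\frac1n\sum_i\delta_i\ge d/2,\qquad\lambda_{\min}(\mathbf G)\ge d/2,\qquad\|\bV_j(\bth_j)\|_2<M .
\]
Suppose that these three inequalities hold.

The score $\bV_j$ is the gradient of the normalized log partial likelihood, whose Hessian is $-n^{-1}\sum_i\delta_i\boldsymbol\Sigma_i$. Here $\boldsymbol\Sigma_i$ is the covariance matrix of $\bW_{1,j},\ldots,\bW_{n,j}$ under probability weights proportional to $Y_l(X_i)\exp(\bth^\T\bW_{l,j})$. If $\|\bth-\bth_j\|_2\le1$, these weights are at least $e^{-2b}Y_l(\tau)/n$. Writing $m_i$ for the weighted mean of $\bu^\T\bW_{l,j}$, we get
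\[
\bu^\T\boldsymbol\Sigma_i\bu\ge\frac{e^{-2b}}n\sum_lY_l(\tau)(\bu^\T\bW_{l,j}-m_i)^2\ge e^{-2b}\frac d2\|\bu\|_2^2 .
\]
Integrating along a segment gives
\begin{equation}\label{eq:mono}
\bu^\T\{\bV_j(\bth_j)-\bV_j(\bth_j+\bu)\}\ge M\|\bu\|_2^2,\qquad\|\bu\|_2\le1 .
\end{equation}
In particular, $\bu^\T\bV_j(\bth_j+\bu)<0$ when $\|\bu\|_2=1$. The maximum of the log partial likelihood over the closed unit ball around $\bth_j$ is thus attained at an interior point, which is a root of $\bV_j$. The root is unique, since the function is concave everywhere and strictly concave on the ball. Taking $\bu=\widehat\bth_j-\bth_j$ in \eqref{eq:mono} and using the Cauchy--Schwarz inequality gives \eqref{eq:inv}. A union bound over $j$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

\begin{proof}
\emph{Coefficient and signals in Example 1.} The groups $Z_2=1$ and $Z_2=-1$ have survival functions $S_+(t)=(e^{-t}+e^{-3t})/2$ and $S_-(t)=e^{-ht}$. Their hazards are $g(t)=1+2/(1+e^{2t})$, which is strictly decreasing, and $h$.

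Since $Z_1$ is centered and independent of $(X,\delta)$, we have $v_{2,1}(\bzero)=0$. The mean of $Z_2$ in the risk set is $\mu=(S_+-S_-)/(S_++S_-)$, so
\[
v_{2,2}(\bzero)=\frac12\int_0^1\{(1-\mu)gS_+-(1+\mu)hS_-\}\md t=\int_0^1\omega(t)\{g(t)-h\}\md t ,
\]
where $\omega=(1/S_++1/S_-)^{-1}$ is positive and strictly decreasing. The last integral is continuous in $h$, positive at $h=g(1)$ and negative at $h=g(0)=2$. Choose $h=g(t_0)$, with $0<t_0<1$, at which it vanishes. Then $\bv_2(\bzero)=\bzero$.

For $t\ne t_0$ we have $\{\omega(t)-\omega(t_0)\}\{g(t)-h\}>0$. Integrating gives $\int_0^1(g-h)\md t<0$, that is, $S_+(1)>S_-(1)$. The residuals are $\tZ_2=Z_2$ and $\tZ_3=\log H-\E[\log H]-Z_2$. Hence
\[
D_2=\tfrac12\{S_-(1)-S_+(1)\}<0,\qquad D_3=\mathrm{Cov}(\log H,1-e^{-H})-D_2>0,
\]
because two increasing functions of $H$ have nonnegative covariance. Neither number depends on $n$, so Condition 2.4 holds.

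\emph{Coefficient and signal in Example 2.} The working model is the true model. Thus $\E[Z_k^m\delta\,I(X\in\mathrm dt)]=\lambda_0r^{(m)}_{2,k}(\balpha,t)\md t$, and $\bv_2(\balpha)=\bzero$. Since $\E[Z_1Z_2]=0$, we have $\tZ_2=Z_2$. At $Z_1=-1,0,1$, the probabilities of surviving to time 1 tend to $1/2$, $1/4$ and $1/16$. Therefore
\[
D_2\to-\frac13\left(\frac13\cdot\frac12-\frac23\cdot\frac14+\frac13\cdot\frac1{16}\right)=-\frac1{144},
\]
and Condition 2.4 holds for large $n$.

\emph{The remaining conditions.} In both examples the hazards are bounded above and away from zero. Each $\bW_j$ has a fixed law with a finite support $\mathcal S_j$ that lies on no line, because $Z_1$ and $\tZ_j$ are nondegenerate and uncorrelated.

The function $\bv_j$ is the gradient of $\ell_j(\bth)=\E[\delta\{\bth^\T\bW_j-\log r^{(0)}_{j,j}(\bth,X)\}]$. The negative Hessian of $\ell_j$ is a positive mixture of covariance matrices of laws with support $\mathcal S_j$, so $\ell_j$ is strictly concave. For a constant $c\in(0,1)$ we have $r^{(0)}_{j,j}(\bth,t)\ge c\max_{\mathbf z\in\mathcal S_j}\exp(\bth^\T\mathbf z)$ on $[0,1]$. Hence
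\[
\ell_j(\bth)\le\log(1/c)-\E\Big[\delta\Big\{\max_{\mathbf z\in\mathcal S_j}\bth^\T\mathbf z-\bth^\T\bW_j\Big\}\Big].
\]
The last expectation is continuous and positively homogeneous in $\bth$, and it is positive for $\bth\ne\bzero$. So $\ell_j(\bth)\to-\infty$ as $\|\bth\|_2\to\infty$, and $\bv_j$ has exactly one root. In Example 1, then, $\bth_2=\bzero$ and $\bth_3$ is a fixed vector. In Example 2, $\bth_2=\balpha$. Conditions 3 and 1.2 follow.

On a bounded set of $\bth$, each $R^{(m)}_{j,k}$ is a combination, with bounded coefficients, of the finitely many functions $n^{-1}\sum_lI[\bW_{l,j}=\mathbf z,X_l\ge t]$. The Glivenko--Cantelli theorem, which holds uniformly over distributions, gives Condition 1.1. Conditions 2.1 and 2.2 are clear. Condition 2.3 is trivial, as every covariate outside $\cC$ is active. Proposition~\ref{prop:inv} gives Condition 4, here for all $j\notin\cC$ and with $\eta_n$ exponentially small.

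Finally, $|\beta_2|\le1/n<c_4n^{-\kappa}/2$ for large $n$. Part 3 of Theorem~\ref{thm:main} shows that $\Pb[\cM\subseteq\hM]\to0$.
\end{proof}

\end{document}
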